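# The P-Norm Push Revisited: Short Proofs of Generalization and Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

We are concerned with the theory of the P-Norm Push, a ranking algorithm of Rudin (2009) that favors accuracy near the top of the list. That theory has two main results: a covering number generalization bound, and the uniqueness of the minimizer of the algorithm's objective. We give a short, self-contained proof of each, at full strength. The generalization bound follows from a shift of the margin threshold and one elementary tail estimate. The same argument gives a sharper bound, in which the covering radius no longer depends on the accuracy $\varepsilon$, and the worst-case power $\varepsilon^{2p}$ becomes $\varepsilon^{\max\{p,2\}}$. Uniqueness follows from comparing a geometric mean with an arithmetic mean, with no use of duality or Bregman distances.

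**Keywords:** ranking, P-Norm Push, generalization bounds, covering numbers, uniqueness

## 1. Introduction

A person who consults a ranked list seldom reads far down it, so a bad item near the top costs more than a bad item in the middle. The P-Norm Push (Rudin, 2009) builds this preference into bipartite ranking. Each negative example is charged the $p$th power of the number of positive examples that it outranks, and the algorithm minimizes a convex upper bound on the total charge.

Two theorems support this method. The first (Rudin, 2009, Theorem 3) says that, with enough data, a small charge on the training set implies a small charge on the underlying distribution. Its proof passes to a Lipschitz surrogate loss and uses four lemmas along with McDiarmid's inequality. The second (Rudin, 2009, Theorem 4) says that the convex objective has exactly one minimizer in a suitable closure. Its proof constructs a special Legendre function and verifies the five hypotheses of a duality theorem of Della Pietra et al. (2002). In this work we prove both theorems from nothing deeper than Markov's inequality, the triangle inequality, convexity and compactness.

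The closest earlier work is Rudin's paper and its conference version (Rudin, 2006), and we know of no other proofs of these two theorems. Later bounds for ranking at the top address different statements. Agarwal (2011) treats the case $p=\infty$, Li et al. (2014) bound the probability that a positive instance falls below a given fraction of the negatives, and Clémençon et al. (2021) study two-sample rank statistics. From Rudin's proof we keep the union bound over an $L_\infty$ cover, which she credits to Cucker and Smale (2002), and the separate treatment of the positive and negative samples.

The tools that replace the rest also have a history. Evaluating an approximating function at half the margin is a device from classification (Bartlett, 1998; Schapire et al., 1998). Rudin and Schapire (2009) adapt the approach of Schapire et al. to ranking, and Rudin (2009) mentions their covering numbers as a possible way to tighten her bound. Our tail estimate is the Chernoff lower tail, with the proof used by Maurer (2003). The power $\max\{p,2\}$ also appears for one-sample risks of $L_p$ type in Duchi and Namkoong (2021). Closure under geometric means, or log-convexity, is a standard tool for information projections (Csiszár and Matúš, 2003). For AdaBoost, uniqueness was obtained through Bregman distances by Collins et al. (2002), and minimizers at infinity were analyzed by Mukherjee et al. (2011) and Telgarsky (2012).

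The paper is arranged as follows. Section 2 fixes notation. Section 3 states the generalization bound and its sharper form, and Section 4 states the uniqueness theorem. Section 5 compares our arguments with the original ones and lists some questions. The proofs are in Sections 6 and 7.

Our contributions are the two short proofs, and the improved dependence on $p$ and $\varepsilon$ that comes with the first of them.

## 2. The Objective

Let $\mathbf{x}_1,\dots,\mathbf{x}_I\sim\mathcal{D}_+$ be the positive examples and $\tilde{\mathbf{x}}_1,\dots,\tilde{\mathbf{x}}_K\sim\mathcal{D}_-$ the negative examples, all drawn independently from a space $\mathcal{X}$. Fix a real number $p\ge1$. For a scoring function $f:\mathcal{X}\to\mathbb{R}$ and a margin $\theta\ge0$, define the true and empirical *heights* of a point $\tilde{\mathbf{x}}$:

$$
H_{f,\theta}(\tilde{\mathbf{x}}):=\mathbb{P}_{\mathbf{x}\sim\mathcal{D}_+}\big(f(\mathbf{x})-f(\tilde{\mathbf{x}})\le\theta\big),
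\qquad
\hat H_{f,\theta}(\tilde{\mathbf{x}}):=\frac1I\sum_{i=1}^I\mathbf{1}_{[f(\mathbf{x}_i)-f(\tilde{\mathbf{x}})\le\theta]}.
$$

The true and empirical risks are the $p$-norms of the heights:

$$
R_\theta(f):=\Big(\mathbb{E}_{\tilde{\mathbf{x}}\sim\mathcal{D}_-}H_{f,\theta}(\tilde{\mathbf{x}})^p\Big)^{1/p},
\qquad
\hat R_\theta(f):=\Big(\frac1K\sum_{k=1}^K\hat H_{f,\theta}(\tilde{\mathbf{x}}_k)^p\Big)^{1/p}.
$$

All four quantities lie in $[0,1]$. In Rudin's notation, $R_0$ is $R^{\text{true}}_{p,\mathbf{1}}$ and $\hat R_\theta$ is $R^{\text{empirical}}_{p,\mathbf{1},\theta}$.

Let $\mathcal{F}$ be a nonempty class of scoring functions, and put $R_{\min}:=\inf_{f\in\mathcal{F}}R_0(f)$. We write $\mathcal{N}(\mathcal{F},r)$ for the least number of $L_\infty$ (supremum norm) balls of radius $r$ that cover $\mathcal{F}$. The proof works whether or not the centers are required to lie in $\mathcal{F}$. All functions are assumed measurable. If an event quantified over $\mathcal{F}$ is not measurable, our bounds hold for its outer probability.

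## 3. The Generalization Bound

Given $\varepsilon>0$ and $\theta>0$, call $f$ *bad* for the training set if

$$
R_0(f)\ \ge\ \hat R_\theta(f)+\varepsilon .
$$

We state Rudin's bound first, and then the sharper one that our proof produces.

**Theorem 1** *(Rudin, 2009, Theorem 3) Let $\varepsilon>0$, $p\ge1$ and $\theta>0$. The probability that $\mathcal{F}$ contains a bad function is at most*

$$
2\,\mathcal{N}\Big(\mathcal{F},\frac{\varepsilon\theta}{8}\Big)\left(\exp\left[-2K\max\left\{\frac{\varepsilon^2}{16}R_{\min}^{2(p-1)},\Big(\frac{\varepsilon}{4}\Big)^{2p}\right\}\right]+\exp\left[-\frac{\varepsilon^2}{8}I+\ln K\right]\right).
$$

Keeping only the second entry of the maximum gives her Theorem 2.

**Theorem 2** *(Sharper Bound) Let $\varepsilon>0$, $p\ge1$ and $\theta>0$, and put $\rho:=\max\{R_{\min},\varepsilon\}$ and $\kappa:=\max\{p-2,0\}$. The probability that $\mathcal{F}$ contains a bad function is at most*

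$$
\mathcal{N}\Big(\mathcal{F},\frac{\theta}{4}\Big)\left(\exp\left[-\frac{\varepsilon^2\rho^{\kappa}}{8}K\right]+K\exp\left[-\frac{\varepsilon^2}{8}I\right]\right).
$$

Both bounds ask for more negative examples as the push grows. When $R_{\min}=0$, the first exponential in Theorem 1 begins to decay at $K$ of order $(4/\varepsilon)^{2p}$. In Theorem 2 it does so at $K$ of order $\varepsilon^{-\max\{p,2\}}$. An example at the end of Section 6 shows that this order is necessary for $p\ge2$.

## 4. Uniqueness of the Minimizer

The algorithm combines weak rankers $h_1,\dots,h_n$ into $f=\sum_j\lambda_jh_j$. Let $\mathbf{M}$ be the $IK\times n$ matrix with entries $M_{ik,j}=h_j(\mathbf{x}_i)-h_j(\tilde{\mathbf{x}}_k)$. The algorithm's objective is $G(\mathbf{q}(\boldsymbol\lambda))$, where

$$
q_{ik}(\boldsymbol\lambda):=e^{-(\mathbf{M}\boldsymbol\lambda)_{ik}},
\qquad
G(\mathbf{q}):=\sum_{k=1}^K\Big(\sum_{i=1}^I q_{ik}\Big)^p .
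$$

The infimum over $\boldsymbol\lambda$ may be attained at many points or at none, so uniqueness is stated for the vectors $\mathbf{q}(\boldsymbol\lambda)$ and their limits.

**Theorem 3** *(Rudin, 2009, Theorem 4) Let $p\ge1$, and let $\bar Q'$ be the closure in $\mathbb{R}^{IK}$ of $Q':=\{\mathbf{q}(\boldsymbol\lambda):\boldsymbol\lambda\in\mathbb{R}^n\}$. Then $G$ attains its minimum over $\bar Q'$ at exactly one point.*

The usual midpoint argument does not apply as it stands. For instance, if $I=2$, $K=1$ and $\mathbf{M}=(\frac12,-\frac12)^T$, then $\bar Q'$ is a branch of the hyperbola $q_1q_2=1$, which is not convex, and $G=(q_1+q_2)^p$ is not strictly convex. We will see in Section 7 that the geometric mean removes both obstacles.

## 5. Discussion and Open Problems

### 5.1 What Has Been Removed

The table lists the parts of the original proofs that are no longer needed. Numbers in the left column refer to Rudin (2009).

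| Original ingredient | Replacement |
|---|---|
| Lipschitz surrogate loss, its risks, and their stability on a ball (Lemmas 5 and 6) | The comparison of thresholds in (1) |
| Two inequalities for $p$th roots (Lemma 7), both carried through Lemma 9 | $(a-\varepsilon/2)^p\le a^{p-1}(a-\varepsilon/2)$ |
| McDiarmid's inequality (Theorem 8, cited) | Lemma 4, proved below in a few lines |
| Bregman duality (Theorem 10, cited), the Legendre function, and Lemmas 11–13 | $\sqrt{qr}\le(q+r)/2$ |

The first proof is short because it is one-sided throughout. We need only that the center of a ball errs at margin $\theta/2$ whenever a member errs at margin $0$, and that the member errs at margin $\theta$ whenever the center errs at $\theta/2$. This requires no continuity of the loss. Also, a risk can be underestimated by $\varepsilon$ only if it is at least $\varepsilon$. This lets one estimate cover both entries of the maximum in Theorem 1.

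### 5.2 Remaining Questions

Our lower bound has $R_{\min}=\varepsilon$, and we have not determined the best dependence on $p$ when $R_{\min}$ is much larger than $\varepsilon$. It would also be useful to have an equally short proof with covers of the sample in place of covers on all of $\mathcal{X}$. Finally, Rudin's duality argument identifies a primal problem that generalizes relative entropy minimization. That problem is not part of the uniqueness theorem, and our argument does not produce it.

## 6. Proof of Theorem 1 and Theorem 2

We need one standard estimate (see Maurer, 2003), and we include its proof.

**Lemma 4** *Let $Z_1,\dots,Z_m$ be independent random variables in $[0,1]$, each with mean $\mu$. If $t>0$, $v>0$ and $v\ge\mu$, then*

$$
\mathbb{P}\Big(\frac1m\sum_{j=1}^m Z_j\le\mu-t\Big)\le\exp\Big[-\frac{mt^2}{2v}\Big].
$$

**Proof** Put $\eta=t/v$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $\mathbb{E}Z_j^2\le\mu\le v$, we have $\mathbb{E}e^{-\eta Z_j}\le1-\eta\mu+\eta^2v/2\le e^{-\eta\mu+\eta^2v/2}$. By Markov's inequality for $e^{-\eta\sum_jZ_j}$, the probability is at most $e^{m\eta(\mu-t)}\,e^{m(-\eta\mu+\eta^2v/2)}=e^{-mt^2/(2v)}$. ■

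**Proof** *(Of Theorem 2)* We may assume that the covering number is finite. Take a smallest cover of $\mathcal{F}$ by balls of radius $\theta/4$, so that every ball meets $\mathcal{F}$. By the union bound, it suffices to show that one ball contains a bad $f\in\mathcal{F}$ with probability at most the expression in parentheses. Fix a ball, let $c$ be its center, and put $a:=R_{\theta/2}(c)$. Neither $c$ nor $a$ depends on the training set.

*Passing to the center.* If $f\in\mathcal{F}$ lies in the ball, then $f(\mathbf{x})-f(\tilde{\mathbf{x}})$ and $c(\mathbf{x})-c(\tilde{\mathbf{x}})$ differ by at most $\theta/2$. Hence, for all $\mathbf{x}$ and $\tilde{\mathbf{x}}$,

$$
\mathbf{1}_{[f(\mathbf{x})-f(\tilde{\mathbf{x}})\le0]}\ \le\ \mathbf{1}_{[c(\mathbf{x})-c(\tilde{\mathbf{x}})\le\theta/2]}\ \le\ \mathbf{1}_{[f(\mathbf{x})-f(\tilde{\mathbf{x}})\le\theta]}. \tag{1}
$$

This gives $R_{\min}\le R_0(f)\le a$ and $\hat R_{\theta/2}(c)\le\hat R_\theta(f)$. So if any such $f$ is bad, then

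$$
\hat R_{\theta/2}(c)\le a-\varepsilon. \tag{2}
$$

This is impossible when $a<\varepsilon$, so we may assume $\rho\le a\le1$.

*Separating the two samples.* Write $u_k:=H_{c,\theta/2}(\tilde{\mathbf{x}}_k)$ and $\hat u_k:=\hat H_{c,\theta/2}(\tilde{\mathbf{x}}_k)$. Give $\mathbb{R}^K$ the norm $\|\mathbf{z}\|:=(\frac1K\sum_k|z_k|^p)^{1/p}$, so that (2) reads $\|\hat{\mathbf{u}}\|\le a-\varepsilon$. Then (2) implies at least one of the events

$$
A:\ \ \|\mathbf{u}\|\le a-\frac\varepsilon2,
\qquad\qquad
B_k:\ \ \hat u_k\le u_k-\frac\varepsilon2\quad(k=1,\dots,K).
$$

Indeed, if no $B_k$ occurs, then $0\le u_k\le\hat u_k+\varepsilon/2$ for all $k$, and the triangle inequality gives $\|\mathbf{u}\|\le\|\hat{\mathbf{u}}\|+\varepsilon/2\le a-\varepsilon/2$.

*Bound on $B_k$.* Conditionally on $\tilde{\mathbf{x}}_k$, the number $\hat u_k$ is an average of $I$ independent indicators with mean $u_k$. Lemma 4 with $v=1$ and $t=\varepsilon/2$ gives $\mathbb{P}(B_k)\le\exp[-\varepsilon^2I/8]$.

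*Bound on $A$.* The variables $u_k^p$ are independent, lie in $[0,1]$, and have mean $a^p$. On $A$,

$$
\frac1K\sum_{k=1}^Ku_k^p\ \le\ \Big(a-\frac\varepsilon2\Big)^p\ \le\ a^{p-1}\Big(a-\frac\varepsilon2\Big)\ =\ a^p-\frac{\varepsilon}{2}a^{p-1}.
$$

Lemma 4 with $v=a^p$ and $t=\varepsilon a^{p-1}/2$ gives $\mathbb{P}(A)\le\exp[-\varepsilon^2a^{p-2}K/8]$. Since $\rho\le a\le1$, we have $a^{p-2}\ge a^\kappa\ge\rho^\kappa$.

Adding the bounds for $A,B_1,\dots,B_K$ completes the proof. ■

**Proof** *(Of Theorem 1)* No function is bad if $\varepsilon>1$, so let $\varepsilon\le1$. Then $\mathcal{N}(\mathcal{F},\theta/4)\le\mathcal{N}(\mathcal{F},\varepsilon\theta/8)$. Also $\max\{R_{\min},\varepsilon/4\}\le\rho\le1$ and $\kappa\le2(p-1)$, so

$$
\frac{\varepsilon^2\rho^\kappa}{8}\ \ge\ \frac{\varepsilon^2\rho^{2(p-1)}}{8}\ \ge\ 2\max\left\{\frac{\varepsilon^2}{16}R_{\min}^{2(p-1)},\Big(\frac\varepsilon4\Big)^{2p}\right\}.
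$$

Thus the bound of Theorem 2 is at most half the bound of Theorem 1. ■

### 6.1 A Three-Point Illustration

The following example is not needed for the proofs. It is a quantitative variant of the one in Section 10.1 of Rudin (2009). Let $\mathcal{X}=\mathbb{R}$, let $\mathcal{F}$ contain only $f(x)=x$, and suppose $\varepsilon^p\le1/2$. Every positive example equals $0$. A negative example equals $1$ with probability $\varepsilon^p$, and equals $-2\theta$ otherwise. Then $R_0(f)=\varepsilon$.

If no negative training example equals $1$, then $\hat R_\theta(f)=0$ and $f$ is bad. For every $I$, this happens with probability

$$
(1-\varepsilon^p)^K\ge\exp[-2\varepsilon^pK].
$$

For $p\ge2$, the bound of Theorem 2 tends to $\exp[-\varepsilon^pK/8]$ as $I\to\infty$. Its exponent is therefore correct in this example to within a factor of $16$, uniformly in $p$.

## 7. Proof of Theorem 3

On $[0,\infty)^{IK}$, which contains $\bar Q'$, the function $G$ is continuous, convex, and strictly increasing in each coordinate.

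**Proof** *(Of Theorem 3)* The set $\{\mathbf{q}\in\bar Q':G(\mathbf{q})\le G(\mathbf{q}(\mathbf{0}))\}$ is nonempty and closed. It is bounded because $q_{ik}^p\le G(\mathbf{q})$. Hence a minimizer exists.

Suppose that $\mathbf{q}\ne\mathbf{r}$ are both minimizers, and define $\mathbf{s}$ by $s_{ik}:=\sqrt{q_{ik}r_{ik}}$. Choose sequences with $\mathbf{q}(\boldsymbol\lambda_t)\to\mathbf{q}$ and $\mathbf{q}(\boldsymbol\lambda'_t)\to\mathbf{r}$. Then

$$
q_{ik}\Big(\frac{\boldsymbol\lambda_t+\boldsymbol\lambda'_t}{2}\Big)=\sqrt{q_{ik}(\boldsymbol\lambda_t)\,q_{ik}(\boldsymbol\lambda'_t)}\ \longrightarrow\ s_{ik},
$$

so $\mathbf{s}\in\bar Q'$. Now $s_{ik}\le(q_{ik}+r_{ik})/2$, and the inequality is strict wherever $q_{ik}\ne r_{ik}$, even if one of the two is zero. Strict monotonicity and convexity give

$$
G(\mathbf{s})\ <\ G\Big(\frac{\mathbf{q}+\mathbf{r}}{2}\Big)\ \le\ \frac{G(\mathbf{q})+G(\mathbf{r})}{2}\ =\ \min_{\bar Q'}G,
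$$

a contradiction. ■

## 8. Conclusions

Both main theorems on the P-Norm Push have elementary proofs. For generalization, each ball of the cover contributes $K+1$ lower-tail events for ordinary averages, and one estimate bounds them all. The resulting bound improves on the original and has the right worst-case power of $\varepsilon$ for $p\ge2$. For uniqueness, the geometric mean of two distinct minimizers would be feasible and strictly better than both.
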